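# Sublogics of $\mathcal{ALC}$ under Category Semantics: NP Reasoning and a Dichotomy for One-Step Interaction Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brieulle, Le Duc and Vaillant removed the interaction between existential and universal restrictions from a categorical presentation of $\mathcal{ALC}$. For the resulting logic, they placed concept satisfiability with general TBoxes in PSPACE. We show that this logic is the bottom of a strictly increasing chain of NP-complete sublogics of $\mathcal{ALC}$, and that the chain is optimal in the following sense. Take any finite set of one-step rules (over one role, without nested restrictions) that are sound for $\mathcal{ALC}$. Either some member of the chain derives them all, or every sublogic of $\mathcal{ALC}$ that extends the base logic with them is EXPTIME-hard. One can decide which case holds. Thus, unless PSPACE = EXPTIME, any finite set of such rules that can be restored within polynomial space can be restored within NP. With a single role name, the union of the chain is PSPACE-complete. Under the same assumption, it is then the strongest PSPACE logic obtained by adding sound one-step rules.

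## 1 Introduction

Reasoning with general TBoxes in the description logic $\mathcal{ALC}$ is EXPTIME-complete [2,12]. One way to lower this cost is to keep the language and give up some inferences. Brieulle, Le Duc and Vaillant [3] describe each constructor by separate categorical properties, and then discard the property that yields

$$\exists R.C\sqcap\forall R.D\longrightarrow\exists R.(C\sqcap D).\tag{1}$$

Their main theorem states that satisfiability in the remaining logic $\mathcal{ALC}_{\overline\forall}$ is in PSPACE. They ask whether it is PSPACE-complete.

This theorem could be improved by lowering the bound or by strengthening the logic. We do both, and determine how far the strengthening can go. Let $\mathcal L_k$ be $\mathcal{ALC}_{\overline\forall}$ extended with the arrows

$$\exists R.\top\sqcap\forall R.X_1\sqcap\dots\sqcap\forall R.X_k\longrightarrow\exists R.(X_1\sqcap\dots\sqcap X_k).\tag{$\mathsf I_k$}$$

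Thus $\mathcal L_0=\mathcal{ALC}_{\overline\forall}$. Let $\mathcal L_\infty$ have all the $\mathsf I_k$.

**Example 1.** Take the axiom

$$\mathsf{Patient}\sqsubseteq\exists\mathsf{takes}.\mathsf{Antibiotic}\sqcap\forall\mathsf{takes}.\mathsf{Oral}\sqcap\forall\mathsf{takes}.\mathsf{LactoseFree}.$$

In $\mathcal{ALC}_{\overline\forall}$ it does not even follow that a patient takes something oral. In $\mathcal L_2$ it follows that a patient takes something both oral and lactose-free.

We compare the $\mathsf I_k$ with all sound *one-step rules*. Such a rule has a role-free premise. Its conclusion relates Boolean combinations of restrictions over one role, with role-free fillers. Both (1) and $\mathsf I_k$ have this form. Our results, all for general TBoxes, are as follows.

- For each fixed finite $k$, satisfiability in $\mathcal L_k$ is NP-complete (Theorem 1). So the question of [3] has a negative answer unless NP = PSPACE.
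- A finite set of sound one-step rules either follows from some $\mathsf I_k$, or makes *every* logic between its extension of $\mathcal{ALC}_{\overline\forall}$ and $\mathcal{ALC}$ EXPTIME-hard (Theorem 2). This is the main result.
- Allow infinite sets of sound one-step rules, and assume PSPACE $\ne$ EXPTIME. With one role name, $\mathcal L_\infty$ is the strongest resulting logic in PSPACE. With two role names there is no strongest one (Theorem 3).
- With two role names, every such logic in PSPACE is contained in some $\mathcal L_k$ with $k$ finite, unless $\mathrm{PTIME}\subseteq\mathrm{DSPACE}(n^d)$ for a fixed $d$ (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives an algebraic description of the categorical semantics. Section 5 proves the upper bounds, and Section 6 proves the dichotomy. Section 7 treats infinite sets of rules.

## 2 Related Work

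The logic $\mathcal{ALC}_{\overline\forall}$ comes from [3]. We use the definitions of that paper but none of its results. Le Duc and Brieulle [10] later reached polynomial time by also giving up distributivity. We keep all Boolean reasoning.

Lemma 1 identifies $\mathcal{ALC}_{\overline\forall}$ as a monotone modal logic. Vardi [16] proved that satisfiability in monotone modal logic is NP-complete. Hausmann and Schröder [6] extended this to global assumptions and alternation-free fixpoints. Given Lemma 1, the case $k=0$ of Theorem 1 is essentially their bound, and our proof for general $k$ uses the same idea of keeping few witnesses. The rule $\mathsf I_k$ is the deontic rule $RD^+_{k+1}$, guarded by $\exists R.\top$ to make it sound for $\mathcal{ALC}$. Dalmonte, Lellmann, Olivetti and Pimentel [5] give coNP decision procedures for logics with these deontic rules, without global assumptions.

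The closest lower bound that we know is due to Allen [1]. He proved PSPACE-completeness, without global assumptions, for the weakly aggregative logics of Schotch and Jennings [13]. These form one particular family of weakenings of (1). Theorem 2 classifies all finite sets of sound one-step rules.

Proving hardness for a whole interval of logics goes back to Ladner [9], and Hemaspaandra and Schnoor [7] prove a dichotomy for Horn frame conditions. Both works concern normal modal logics, which have (1). One-step rules are standard in coalgebraic modal logic [14]. The grid in Lemma 7 was suggested by the minterm–maxterm matrix of Karchmer and Wigderson [8].

## 3 Syntax and set-theoretical semantics of $\mathcal{ALC}$

**Definition 1 (Syntax and semantics).** Concepts are built from concept names, $\top$ and $\bot$ using $\neg,\sqcap,\sqcup,\exists R$ and $\forall R$, where $R$ is a role name. An *ontology* $\mathcal O$ is a finite set of axioms $C\sqsubseteq D$. An *interpretation* assigns subsets of a non-empty domain to concept names and binary relations to role names. Boolean constructors denote set operations. An element belongs to $\exists R.C$ (resp. $\forall R.C$) if some (resp. every) $R$-successor belongs to $C$. The pair $\langle C_0,\mathcal O\rangle$ is *set-theoretically satisfiable* if some interpretation satisfies all inclusions of $\mathcal O$ and makes $C_0$ non-empty.

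This problem is EXPTIME-complete, even with one role name [12,15]. By passing to negation normal form and naming subconcepts, any instance can be put in *normal form* in polynomial time, without new roles. This means that $C_0$ is a concept name, and each axiom is role-free or has the form $A\sqsubseteq\exists R.B$ or $A\sqsubseteq\forall R.B$ with $A,B$ concept names.

We write $[m]=\{1,\dots,m\}$. Hardness refers to polynomial-time many-one reductions.

## 4 Category-theoretical semantics with interaction rules

**Definition 2 (One-step rules).** A *one-step rule* has the form

$$\top\longrightarrow H\quad\Longrightarrow\quad U\longrightarrow V.$$

Here $H$ is a Boolean combination of concept variables. The terms $U,V$ are Boolean combinations of restrictions $\exists R.B$ and $\forall R.B$, where $R$ is a single role variable and each $B$ is a Boolean combination of concept variables. We omit the premise if $H=\top$. The rule is *sound* if it holds in every interpretation, for all values of its variables, when arrows are read as inclusions.

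Any finite list of role-free premises can be merged into one premise of this form.

**Definition 3 (Ontology categories).** Let $\Gamma$ be a set of one-step rules and $\mathcal O$ an ontology. The *role objects* are the role names, $R_\bot$, $R_\top$, and $R_{(\exists R.C)}$ for each concept object $\exists R.C$. The *concept objects* are built as in Definition 1, with additional atoms $\mathsf{dom}(\rho)$ and $\mathsf{cod}(\rho)$ for role objects $\rho$. The arrows form the least pair of preorders with the following properties.

1. The objects $\bot,R_\bot$ are initial and $\top,R_\top$ are terminal. The maps $\mathsf{dom},\mathsf{cod}$ preserve arrows and initial and terminal objects. If $\mathsf{dom}(\rho)\to\bot$ or $\mathsf{cod}(\rho)\to\bot$, then $\rho\to R_\bot$.
2. The object $C\sqcap D$ is a product, $C\sqcup D$ is a coproduct, and $C\sqcap(D\sqcup E)\to(C\sqcap D)\sqcup(C\sqcap E)$.
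3. The object $\neg C$ is a greatest $X$ with $C\sqcap X\to\bot$, and a least $X$ with $\top\to C\sqcup X$.
4. We have $R_{(\exists R.C)}\to R$, $\mathsf{cod}(R_{(\exists R.C)})\to C$ and $\mathsf{dom}(R_{(\exists R.C)})\leftrightarrows\exists R.C$. If $\rho\to R$ and $\mathsf{cod}(\rho)\to C$, then $\mathsf{dom}(\rho)\to\exists R.C$.
5. We have $\forall R.C\leftrightarrows\neg\exists R.\neg C$.
6. We have $C\to D$ for each axiom $C\sqsubseteq D$ of $\mathcal O$.
7. Each rule of $\Gamma$ holds for all role names and all concept objects.

The pair $\langle C_0,\mathcal O\rangle$ is *satisfiable in $\mathcal L(\Gamma)$* if there is no arrow $C_0\to\bot$.

Properties 1–6 are those retained in [3]. There, unsatisfiability means that $C_0\to\bot$ can be derived for some choice of objects, which amounts to allowing all objects at once. Hence $\mathcal L(\emptyset)=\mathcal{ALC}_{\overline\forall}$. We set $\mathcal L_k=\mathcal L(\{\mathsf I_k\})$ and $\mathcal L_\infty=\mathcal L(\{\mathsf I_0,\mathsf I_1,\dots\})$. Every $\mathsf I_k$ is sound.

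**Definition 4 (Algebraic models).** An *algebra* is a Boolean algebra with a monotone map $f_R$ for each role name, such that $f_R(0)=0$. We evaluate $\exists R.C$ as $f_R(C)$ and $\forall R.C$ as $\neg f_R(\neg C)$. An algebra *validates* a rule if the rule holds for all role names and all elements, with arrows read as $\le$. A *$\Gamma$-model* of $\langle C_0,\mathcal O\rangle$ is an algebra validating $\Gamma$, with values for the concept names such that $C_0\ne0$ and $C\le D$ for each axiom $C\sqsubseteq D$.

As in this definition, we identify a concept with its value when the model is fixed.

**Lemma 1 (Algebraic semantics).** *A pair is satisfiable in $\mathcal L(\Gamma)$ iff it has a $\Gamma$-model.*

*Proof.* "$\Longrightarrow$". Identify concept objects that have arrows in both directions. By Properties 1–3, the quotient is a complemented distributive lattice, hence a Boolean algebra.

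If $C\to D$, then Property 4 with $\rho=R_{(\exists R.C)}$ gives $\exists R.C\to\exists R.D$. So $\exists R$ induces a monotone map. Since $\mathsf{cod}(R_{(\exists R.\bot)})\to\bot$, Properties 1 and 4 give $\exists R.\bot\to\bot$. Properties 5–7 and the absence of $C_0\to\bot$ make the quotient a $\Gamma$-model.

"$\Longleftarrow$". Given a $\Gamma$-model, we must interpret the role objects. Take all triples $(R,a,b)$ with $0\ne a\le f_R(b)$, and note that this forces $b\ne0$. Order triples with the same role name componentwise, and adjoin a least element $\mathbf 0$ and a greatest element $\mathbf 1$. Let $\mathsf{dom}$ and $\mathsf{cod}$ send $(R,a,b)$ to $a$ and $b$ respectively. Both send $\mathbf 0$ to $0$ and $\mathbf 1$ to $1$. Property 1 holds with $R_\bot=\mathbf 0$ and $R_\top=\mathbf 1$.

Put $\langle R,b\rangle=(R,f_R(b),b)$ if $f_R(b)\ne0$, and $\langle R,b\rangle=\mathbf 0$ otherwise. By induction on objects, interpret $R$ as $\langle R,1\rangle$ and $R_{(\exists R.C)}$ as $\langle R,C\rangle$. The first three requirements of Property 4 are immediate. For the last, an element below $\langle R,1\rangle$ with codomain at most $C$ is either $\mathbf 0$ or some $(R,a,b)$ with $b\le C$. In the latter case $a\le f_R(b)\le f_R(C)$.

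The other properties hold in every $\Gamma$-model. So every arrow becomes a true inequality, and $C_0\to\bot$ is not an arrow. ∎

One proof in [3] also uses role objects obtained by shrinking the domain of $R_{(\exists R.C)}$. Allowing these changes nothing: interpret them by shrinking $a$ in $(R,a,b)$, or by $\mathbf 0$.

We say that $\Gamma$ *follows from* $\Gamma'$, or that $\mathcal L(\Gamma)$ is *contained in* $\mathcal L(\Gamma')$, if every algebra validating $\Gamma'$ validates $\Gamma$. By Lemma 1, every pair unsatisfiable in $\mathcal L(\Gamma)$ is then unsatisfiable in $\mathcal L(\Gamma')$.

Fix an ultrafilter $u$ of an algebra and a role name $R$. Call $a$ *large* if $f_R(a)\in u$, and *small* otherwise. The small elements are closed downwards and include $0$. Moreover, $\forall R.C\in u$ iff $\neg C$ is small.

Conversely, we can define an algebra on the subsets of a finite set $\Delta$ by choosing, for each $x\in\Delta$ and each $R$, a non-empty downward closed family of sets that are *small at $x$*. We then put $f_R(Y)=\{x: Y\text{ is not small at }x\}$.

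**Lemma 2.** *An algebra validates $\mathsf I_k$ iff, for every $u$ and $R$ for which $1$ is large, $1$ is not a join of $k+1$ small elements.*

*Proof.* Put $y_j=\neg X_j$ and $y_0=\neg(y_1\vee\dots\vee y_k)$. The ultrafilter $u$ contains the left side of $\mathsf I_k$ but not the right side exactly when $1$ is large and $y_0,\dots,y_k$ are small. These elements have join $1$. Conversely, if small elements $y_0,\dots,y_k$ have join $1$, then $\neg(y_1\vee\dots\vee y_k)\le y_0$ is small too. ∎

In particular, $\mathcal L_k$ is contained in $\mathcal L_{k+1}$.

**Example 2.** The chain is strict. The concept

$$\exists R.\top\sqcap\forall R.A_1\sqcap\dots\sqcap\forall R.A_{k+1}\sqcap\forall R.\neg(A_1\sqcap\dots\sqcap A_{k+1})$$

is unsatisfiable in $\mathcal L_{k+1}$. It has a model validating $\mathsf I_k$ on $\Delta=\{0,\dots,k+1\}$. Put $A_j=\Delta\setminus\{j\}$, and at every point let the small sets be those with at most one element.

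## 5 Reasoning in the sublogics $\mathcal L_k$

Fix $\langle C_0,\mathcal O\rangle$ and rewrite each $\forall R.C$ as $\neg\exists R.\neg C$. Let $\Sigma$ consist of the subconcepts of the input, together with $\bot$ and $\exists R.\bot$ for each role name that occurs. Put $n=|\Sigma|$.

**Definition 5 (Closed sets of types).** A *type* is a set $t\subseteq\Sigma$ that respects the Boolean constructors, contains no $\exists R.\bot$, and contains $D$ whenever $C\in t$ and $C\sqsubseteq D$ is an axiom. Put

$$t_R^+=\{C:\exists R.C\in t\},\qquad t_R^-=\{D:\exists R.D\in\Sigma\setminus t\}.$$

For $0\le k\le\infty$, a set $W$ of types is *$k$-closed* if the following hold whenever $t\in W$ and $t_R^+\ne\emptyset$.

- **(W1)** For all $C\in t_R^+$ and $D\in t_R^-$, some $s\in W$ contains $C$ but not $D$.
- **(W2)** For each $K\subseteq t_R^-$ with $|K|\le k+1$, some $s\in W$ is disjoint from $K$.

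**Lemma 3 (Soundness and completeness).** *For $0\le k\le\infty$, the pair $\langle C_0,\mathcal O\rangle$ is satisfiable in $\mathcal L_k$ iff some $k$-closed set has a type containing $C_0$.*

*Proof.* "$\Longrightarrow$". Take a model given by Lemma 1. Let $W$ consist of the types $\{C\in\Sigma:C\in u\}$ of its ultrafilters $u$. Every non-zero element lies in an ultrafilter, so some type in $W$ contains $C_0$.

Let $t$ be the type of $u$, with $t_R^+\ne\emptyset$. The members of $t_R^+$ are large and those of $t_R^-$ are small. In (W1) we therefore have $C\not\le D$, and an ultrafilter containing $C\wedge\neg D$ provides $s$. In (W2), Lemma 2 gives $\bigvee K\ne1$, and an ultrafilter containing $\neg\bigvee K$ provides $s$.

"$\Longleftarrow$". Put $\widehat C=\{s\in W:C\in s\}$. Declare $Y\subseteq W$ small at $t$ for $R$ if $t_R^+=\emptyset$ or $Y\subseteq\widehat D$ for some $D\in t_R^-$. The empty set is always small, since $\bot\in t_R^-$ for each role name that occurs. By (W2) and Lemma 2, this algebra validates the rules of $\mathcal L_k$.

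Give each concept name $A$ the value $\widehat A$. By induction, each $C\in\Sigma$ has value $\widehat C$. The Boolean cases are immediate. If $\exists R.C\in t$, then $\widehat C$ is not small at $t$, by (W1). If $\exists R.C\in\Sigma\setminus t$, then $C\in t_R^-$, so $\widehat C$ is small at $t$. Hence we have a model. ∎

**Lemma 4 (One role).** *With one role name, satisfiability in $\mathcal L_\infty$ is in PSPACE.*

*Proof.* Guess a set $W_0$ of at most $n^2+1$ types, one of which contains $C_0$. Call a type *supported* if it satisfies (W1) with witnesses from $W_0$. Write $t\rightsquigarrow s$ if $t_R^+=\emptyset$ or $s\cap t_R^-=\emptyset$. From each $t\in W_0$, guess a $\rightsquigarrow$-path of $2^n$ steps consisting of supported types. Only $W_0$, two consecutive types and a counter are stored.

Such a path repeats a type, so it yields an infinite path. If all guesses succeed, the types that start an infinite path of supported types form an $\infty$-closed set containing $W_0$.

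Conversely, take an $\infty$-closed set with a type containing $C_0$. Let $W_0$ consist of that type and one witness for each pair $(C,D)$ that has one. Then (W2) supplies the paths. Lemma 3 and NPSPACE = PSPACE finish the proof. ∎

For finite $k$, the witnesses for (W2) can be stored as well.

**Theorem 1.** *For each fixed finite $k$, satisfiability in $\mathcal L_k$ is NP-complete. In particular, this holds for $\mathcal{ALC}_{\overline\forall}$.*

*Proof.* Take a $k$-closed set as in Lemma 3. Keep one type containing $C_0$. For each pair $(C,D)\in\Sigma^2$, keep one type containing $C$ but not $D$, if there is one. For each $K\subseteq\Sigma$ with $|K|\le k+1$, keep one type disjoint from $K$, if there is one. The result is still $k$-closed and has at most $1+n^2+(n+1)^{k+1}$ types. Such a set can be guessed and checked in polynomial time.

For hardness, a role-free concept is satisfiable with the empty ontology iff it is propositionally satisfiable. ∎

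## 6 A dichotomy for interaction rules

We begin by putting rules in a uniform shape. For role-free terms, "satisfiable" means propositionally satisfiable.

**Definition 6 (Tame and wild clauses).** A *clause of size $m\ge2$* is a one-step rule

$$\top\longrightarrow H\quad\Longrightarrow\quad\exists R.E_1\sqcap\dots\sqcap\exists R.E_m\sqcap\forall R.F_1\sqcap\dots\sqcap\forall R.F_m\longrightarrow\bot\tag{2}$$

with $H$ satisfiable. For $K\subseteq[m]$, let $F_K$ be the conjunction of the $F_j$ with $j\in K$. For $0\le k\le\infty$, the clause is *$k$-tame* if

- $H\sqcap E_i\sqcap F_j$ is unsatisfiable for some $i,j$, or
- $H\sqcap F_K$ is unsatisfiable for some $K$ with $|K|\le k+1$.

It is *tame* if it is $\infty$-tame, or equivalently $(m-1)$-tame. Otherwise it is *wild*.

**Lemma 5.** *From a sound one-step rule one can compute a finite set of clauses that is valid in exactly the same algebras.*

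*Proof.* If $H$ is unsatisfiable, the premise forces $0=1$. The rule then holds in every algebra, and we take the empty set.

Otherwise, put $U\sqcap\neg V$ in disjunctive normal form over its restrictions, and remove negated restrictions by duality. The rule is equivalent to the set of rules stating, under the same premise, that each disjunct has an arrow to $\bot$. These rules are sound. So each disjunct contains an existential restriction, since otherwise its rule would fail in a one-element interpretation satisfying $H$ with empty roles. Add the conjunct $\forall R.\top$, whose value is $1$, and repeat conjuncts to reach the form (2). ∎

For a sound set $\Gamma$, we call the clauses so obtained the *clauses of $\Gamma$*.

**Lemma 6.** *For finite $k$, every $k$-tame clause follows from $\mathsf I_k$.*

*Proof.* Suppose that $H=1$ in an algebra validating $\mathsf I_k$, and that an ultrafilter contains the conjunction in (2). Then all $E_i$ are large and all $\neg F_j$ are small. The first case of tameness gives $E_i\le\neg F_j$, which is impossible. The second makes $1$ a join of at most $k+1$ small elements, contrary to Lemma 2. ∎

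A clause that is not tame can be much weaker than (1). Still, it always forbids a certain grid of elements. The parameter $k$ in the next lemma will be needed in Section 7.

**Lemma 7 (Forbidden grid).** *Let $0\le k\le\infty$, and let an algebra validate a clause of size $m$ that is not $k$-tame. Fix $u$ and $R$. Let $g_{ij}$, for $i,j\in[m]$, be pairwise disjoint elements with join $g$. Let $h_1,\dots,h_m\le\neg g$ satisfy $\bigwedge_{j\in K}h_j=0$ whenever $|K|>k+1$. Then the following cannot both hold:*

1. *$\bigvee_jg_{ij}$ is large for every $i$;*
2. *$\neg(h_j\vee\bigvee_ig_{ij})$ is small for every $j$.*

*Proof.* The elements $g_{ij}$, together with the elements

$$a_K=\neg g\wedge\bigwedge_{j\in K}h_j\wedge\bigwedge_{j\notin K}\neg h_j\qquad(K\subseteq[m],\ |K|\le k+1),$$

form a finite partition of $1$, possibly with zero parts. Since the clause is not $k$-tame, we can label $g_{ij}$ with a truth assignment satisfying $H\sqcap E_i\sqcap F_j$, and $a_K$ with one satisfying $H\sqcap F_K$.

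Give each concept variable the join of the parts whose labels make it true. Every Boolean term then evaluates to the join of the parts whose labels satisfy it. Therefore

$$H=1,\qquad E_i\ge\bigvee_jg_{ij},\qquad F_j\ge h_j\vee\bigvee_ig_{ij}.$$

If conditions 1 and 2 both held, $u$ would contain the conjunction in (2). But the clause makes that conjunction $0$. ∎

Under (1), a finite join of small elements is small. A wild clause gives a quantitative substitute for this fact. Let $\nu(a)$ be the supremum of the sizes of finite families of pairwise disjoint large elements below $a$.

**Lemma 8 (Packing).** *Let an algebra validate a wild clause of size $m$, and fix $u$ and $R$. Let $c$ be a positive integer with $m^2(1-\frac1{2m})^c\le1$. Suppose that $n\ge1$ and that every join of at most $m$ of the elements $y_1,\dots,y_n$ is small. Then*

$$\nu(y_1\vee\dots\vee y_n)+1\le n^c.$$

*Proof.* Put $a=y_1\vee\dots\vee y_n$ and use induction on $n$. If $n\le m$, then $a$ is small and $\nu(a)=0$.

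Let $n>m$. Replacing each $y_j$ by $y_j\wedge\neg(y_1\vee\dots\vee y_{j-1})$, we may assume that the $y_j$ are pairwise disjoint. Split $[n]$ into $m$ blocks, each of size at least $\lfloor n/m\rfloor\ge n/(2m)$. Let $e_j$ be the join of the $j$-th block, and put $a_j=a\wedge\neg e_j$. Then $a_j$ is the join of at least one and at most $(1-\frac1{2m})n$ of the $y$'s. By induction,

$$\nu(a_j)+1\le\Bigl(1-\frac1{2m}\Bigr)^cn^c\le\frac{n^c}{m^2}.\tag{3}$$

Take $N$ pairwise disjoint large elements below $a$, and form $\lfloor N/m\rfloor$ disjoint groups of $m$ of them. Consider a group $b_1,\dots,b_m$ with join $g$. Apply Lemma 7 with $k=\infty$, $g_{ij}=b_i\wedge e_j$ and $h_j=\neg g$. Condition 1 holds, because $\bigvee_jg_{ij}=b_i$. So condition 2 fails, which means that $g\wedge\neg e_j$ is large for some $j$. This element lies below $a_j$.

Different groups give disjoint elements, so $\lfloor N/m\rfloor\le\sum_j\nu(a_j)$. Together with (3), this gives

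$$N+1\le m\bigl(\lfloor N/m\rfloor+1\bigr)\le m\sum_{j=1}^m\bigl(\nu(a_j)+1\bigr)\le n^c.\qquad∎$$

Since this bound is polynomial, an ontology can exceed it by asking for many disjoint copies of each successor.

For sound $\Gamma$, a *logic between $\mathcal L(\Gamma)$ and $\mathcal{ALC}$* is any notion of satisfiability that accepts all set-theoretically satisfiable pairs and accepts only pairs satisfiable in $\mathcal L(\Gamma)$. It need not be defined by rules. By Lemma 1, $\mathcal L(\Gamma)$ is itself such a logic.

**Lemma 9 (Hardness).** *If a sound set $\Gamma$ has a wild clause, then every logic between $\mathcal L(\Gamma)$ and $\mathcal{ALC}$ is EXPTIME-hard, even with one role name.*

*Proof.* Fix a wild clause, its size $m$, and $c$ as in Lemma 8. Let $\langle C_0,\mathcal O\rangle$ be a one-role instance in normal form. List its universal axioms as $A_j\sqsubseteq\forall R.B_j$ for $j\in[n]$. We may assume $n\ge1$. For $K\subseteq[n]$, write $A_K$ and $B_K$ for the corresponding conjunctions.

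Take $N=n^c$ fresh concept names $T_1,\dots,T_N$. Let $\mathcal O'$ consist of the role-free axioms of $\mathcal O$ and

$$
\begin{aligned}
T_p\sqcap T_q&\sqsubseteq\bot&&\text{for }1\le p<q\le N,\\
A&\sqsubseteq\exists R.(B\sqcap T_p)&&\text{for }(A\sqsubseteq\exists R.B)\in\mathcal O,\ p\in[N],\\
A_K&\sqsubseteq\forall R.B_K&&\text{for }K\subseteq[n],\ 1\le|K|\le m.
\end{aligned}
$$

Since $m$ and $c$ are fixed, $\mathcal O'$ is computable in polynomial time. Two implications remain to be shown.

*If $\langle C_0,\mathcal O\rangle$ is set-theoretically satisfiable, so is $\langle C_0,\mathcal O'\rangle$.* Replace the domain $\Delta$ by $\Delta\times[N]$. Interpret the old concept names and $R$ through the first coordinate, and $T_p$ as $\Delta\times\{p\}$. All axioms of $\mathcal O'$ hold.

*If $\langle C_0,\mathcal O'\rangle$ has a $\Gamma$-model, then $\langle C_0,\mathcal O\rangle$ is set-theoretically satisfiable.* Take the ultrafilters of the model as the domain. Interpret each concept name $A$ as $\{u:A\in u\}$. Let $v$ be an $R$-successor of $u$ iff $A_j\in u$ implies $B_j\in v$ for every $j$. Then $C_0$ is non-empty, and the role-free and universal axioms of $\mathcal O$ hold.

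Consider an axiom $A\sqsubseteq\exists R.B$ and an ultrafilter $u$ containing $A$. Put $y_j=\neg B_j$ if $A_j\in u$, and $y_j=0$ otherwise. By the third family of axioms, every join of at most $m$ of the $y_j$ is small. Lemma 8 gives $\nu(\bigvee_jy_j)<N$. The first two families give $\nu(B)\ge N$. Hence $B\not\le\bigvee_jy_j$, and some ultrafilter $v$ contains $B\wedge\neg\bigvee_jy_j$. This $v$ is an $R$-successor of $u$ that belongs to $B$. ∎

We can now state the main result.

**Theorem 2 (Dichotomy).** *Let $\Gamma$ be a finite set of sound one-step rules. Exactly one of the following holds, and it is decidable which.*

1. *$\mathcal L(\Gamma)$ is contained in the NP-complete logic $\mathcal L_k$ for some finite $k$.*
2. *$\Gamma$ has a wild clause, and every logic between $\mathcal L(\Gamma)$ and $\mathcal{ALC}$ is EXPTIME-hard, even with one role name.*

*Consequently, unless PSPACE = EXPTIME, some logic between $\mathcal L(\Gamma)$ and $\mathcal{ALC}$ is in PSPACE iff some such logic is in NP, and both are equivalent to case 1.*

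*Proof.* Compute the clauses of $\Gamma$ and test each for tameness. If all are tame, they are all $k$-tame for a common finite $k$. Lemma 6 and Theorem 1 then give case 1. Otherwise Lemma 9 gives case 2.

To see that the cases exclude each other, take $\Delta=\{0\}\cup[m]^2$. At every point, let a set be small if it avoids both $0$ and some column $[m]\times\{j\}$. No small set contains $0$, so this algebra validates every $\mathsf I_k$. The elements $g_{ij}=\{(i,j)\}$ and $h_j=\{0\}$ satisfy both conditions of Lemma 7. So the algebra validates no wild clause of size $m$. ∎

**Example 3.** For $r\ge1$, the weak aggregation law of [13] is

$$\forall R.X_0\sqcap\dots\sqcap\forall R.X_r\longrightarrow\forall R.\bigsqcup_{i<j}(X_i\sqcap X_j).$$

In its clause, the existential filler says that at most one $X_j$ holds. This filler is compatible with each $X_j$, and the $X_j$ are jointly satisfiable. So the clause is wild.

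Now consider the rule that derives

$$\exists R.X_1\sqcap\dots\sqcap\exists R.X_{100}\sqcap\forall R.Y_1\sqcap\forall R.Y_2\longrightarrow\bot$$

only when $X_1,\dots,X_{100}$ and $Y_1\sqcap Y_2$ are pairwise disjoint. It detects a conflict only if the conflict occurs a hundred times. It too is wild, so it already forces EXPTIME-hardness.

## 7 Infinite sets of rules

An infinite set of tame clauses need not have a common bound $k$. To treat this case we use alternating Turing machines. By [4], alternating polynomial space equals EXPTIME and alternating logarithmic space equals PTIME.

Fix an alternating machine and an input. Assume that all computations halt and that each non-halting configuration has two successors, possibly equal. Code configurations by strings of $\ell$ bits, and let $z_0$ be the initial code. Take $\ell$-tuples $X,Y^1,Y^2$ of concept names. Let $Q$ be a role-free concept, with auxiliary names for circuit gates, stating that all three tuples are codes and that one of the following holds:

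- $X$ is accepting and $Y^1=Y^2=X$;
- $X$ is universal and $Y^1,Y^2$ are its two successors;
- $X$ is existential and $Y^1=Y^2$ is one of its successors.

Call a set $Z$ of codes *safe* if, for each $z\in Z$, some assignment satisfies $Q$ with $X=z$ and $Y^1,Y^2\in Z$. By induction on the computation tree, the machine accepts iff $z_0$ lies in a safe set. We write $[X=z]$ for the conjunction of literals stating that $X$ has value $z$.

**Theorem 3.** *With one role name, satisfiability in $\mathcal L_\infty$ is PSPACE-complete. With two role names, every logic between $\mathcal L_\infty$ and $\mathcal{ALC}$ is EXPTIME-hard.*

*Suppose that PSPACE $\ne$ EXPTIME, and consider the logics $\mathcal L(\Gamma)$ in PSPACE, where $\Gamma$ is any set of sound one-step rules. With one role name, $\mathcal L_\infty$ contains all of them. With two role names, none of them contains all the others.*

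*Proof.* Use the concept $[X=z_0]$ and the axioms

$$\top\sqsubseteq Q\sqcap\exists R_r.\top,\qquad Y_j^r\sqsubseteq\forall R_r.X_j,\qquad\neg Y_j^r\sqsubseteq\forall R_r.\neg X_j\tag{4}$$

for $r\in[2]$ and $j\in[\ell]$. A safe set $Z$ containing $z_0$ gives an interpretation with domain $Z$. Each $z$ receives an assignment witnessing safety, and its only $R_r$-successor is its value of $Y^r$.

Conversely, take a model validating $\mathsf I_\ell$, and put $Z=\{z:[X=z]\ne0\}$. An ultrafilter containing $[X=z]$ determines an assignment satisfying $Q$. If $Y^r=w$ under this assignment, then (4) and $\mathsf I_\ell$ put $\exists R_r.[X=w]$ in the ultrafilter. Hence $w\in Z$. So $Z$ is safe, and it contains $z_0$.

Polynomial-space alternating machines now give EXPTIME-hardness with two roles. For deterministic machines we can take $R_1=R_2$, which gives PSPACE-hardness with one role. The matching upper bound is Lemma 4.

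Now assume PSPACE $\ne$ EXPTIME. If $\mathcal L(\Gamma)$ is in PSPACE, all its clauses are tame by Lemma 9, so it is contained in $\mathcal L_\infty$ by Lemma 6. With two roles, a strongest such logic would contain every $\mathcal L_k$. It would then lie between $\mathcal L_\infty$ and $\mathcal{ALC}$, and be EXPTIME-hard. ∎

Under a stronger complexity assumption, infinite sets of rules give nothing beyond the chain once two roles are available.

**Theorem 4.** *Assume that there is no $d$ with $\mathrm{PTIME}\subseteq\mathrm{DSPACE}(n^d)$. Let $\Gamma$ be any set of sound one-step rules such that satisfiability in $\mathcal L(\Gamma)$ with two role names is in PSPACE. Then $\mathcal L(\Gamma)$ is contained in $\mathcal L_k$ for some finite $k$.*

*Proof.* Suppose not. We find one PSPACE problem to which every PTIME language reduces with working space and output size $O(n^2)$. This contradicts the assumption. Fix an alternating logarithmic-space machine for the language, and an input of length $n$.

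If $\Gamma$ has a wild clause, Lemma 9 gives PSPACE = EXPTIME. Then set-theoretical satisfiability is in PSPACE, and (4) is the required reduction. Indeed, $Q$ needs $O(n\log n)$ gates to look up the input and polylogarithmically many other gates.

So assume that all clauses of $\Gamma$ are tame. We reduce to satisfiability in $\mathcal L(\Gamma)$. Put $b=\lceil\log_2n\rceil$, and choose $k\ge1$, depending only on the machine, such that configurations fit in $kb$ bits. By Lemma 6, some clause of $\Gamma$ is not $k$-tame. Let $m$ be its size. Since the clause is tame, $m>k+1$. We may assume $n\ge m$.

Read a configuration as a polynomial of degree less than $k$ over the field with $2^b$ elements. Code it by its values at $m$ distinct points, as in a Reed–Solomon code [11]. Each code has $m$ blocks of $b$ bits, and distinct codes agree in fewer than $k$ blocks. Subscripts on tuples now denote blocks. Recognizing and decoding codes adds polylogarithmically many gates to $Q$.

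Take fresh names $T$ and $G_{ij}$, for $i,j\in[m]$, with axioms making them pairwise disjoint. For each block value $\alpha$, put

$$D_{j,\alpha}=(T\sqcap[X_j=\alpha])\sqcup\bigsqcup_iG_{ij}.$$

Use the concept $T\sqcap[X=z_0]$ and, for all $r,i,j,\alpha$, the further axioms

$$T\sqsubseteq Q,\qquad T\sqsubseteq\exists R_r.\bigsqcup_jG_{ij},\qquad T\sqcap[Y_j^r=\alpha]\sqsubseteq\forall R_r.D_{j,\alpha}.\tag{5}$$

There are fewer than $2n$ block values, and $m$ does not depend on $n$. So the instance has size $O(n^2)$ and can be built in that much space.

Suppose that $Z$ is safe and contains $z_0$. Take $\Delta=Z\cup[m]^2$, with $T=Z$ and $G_{ij}=\{(i,j)\}$. Give each $z\in Z$ an assignment witnessing safety. If $Y^r=w$ at $z$, let a set be small at $z$ for $R_r$ iff it is disjoint from some $D_{j,w_j}$. At points of $[m]^2$, let all sets be small.

Each row $\bigsqcup_jG_{ij}$ meets every $D_{j,w_j}$, so it is large at $z$. The complement of each $D_{j,w_j}$ is small at $z$. Thus (5) holds. The point $w$ lies in every $D_{j,w_j}$, hence in no set that is small at $z$ for $R_r$. By Lemma 2, the algebra validates all rules of $\mathcal L_\infty$. By Lemma 6, it validates $\Gamma$.

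Conversely, take a $\Gamma$-model and put $Z=\{z:T\sqcap[X=z]\ne0\}$. This is a set of codes containing $z_0$. For $z\in Z$, choose an ultrafilter $u$ containing $T\sqcap[X=z]$. It determines an assignment satisfying $Q$. Let $w$ be the value of $Y^r$ under this assignment, and suppose that $w\notin Z$.

Then $T$ is covered by the elements $[X=z']$ for codes $z'\ne w$, each of which agrees with $w$ in fewer than $k$ blocks. So any $k$ of the elements $h_j=T\sqcap[X_j=w_j]$ have meet $0$. By (5), these $h_j$ and $g_{ij}=G_{ij}$ satisfy both conditions of Lemma 7 for $u$ and $R_r$, a contradiction. Hence $Z$ is safe and the machine accepts. ∎

## 8 Conclusion

Satisfiability in $\mathcal{ALC}_{\overline\forall}$ with general TBoxes is NP-complete, and it stays so along the strictly increasing chain $\mathcal L_k$. Every finite set of sound one-step rules is either absorbed by this chain or forces EXPTIME-hardness on all its sound extensions.

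The classification has two limits. In case 1 of Theorem 2, the NP bound is for the stronger logic $\mathcal L_k$, and we do not determine the complexity of $\mathcal L(\Gamma)$ itself. We also do not classify rules that nest restrictions, relate different roles, or have variables outside restrictions in their conclusions. Whether a similar dichotomy holds for those rules is left open.
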